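# Serial consensus with bounded inputs: transient bounds independent of network size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Serial consensus coordinates $n$th-order integrators with transients that do not grow with the network, but it needs unlimited actuation. We construct static feedback laws that keep this property under any prescribed bound on the inputs, for initial errors of any size. The laws use relative measurements within $n$ hops and need no knowledge of the network. The bounds hold for identical, undisturbed agents on every fixed directed graph with in-degrees at most one, and consensus is reached whenever the graph contains a spanning tree. For initial errors of size $R\ge2$, a locally Lipschitz law keeps the fully relative errors $L^{n-k+1}x^{(k-1)}$ below $R^n$ times a power of $\log R$. No bounded controller achieves a smaller order than $R^n$, and no law of the same form attains $R^n$. A second, possibly discontinuous, law bounds the errors $L^{n-k}x^{(k-1)}$ used in the linear theory by $R^{2n-2}$ times a power of $\log R$. For vehicle formations ($n=2$) it gives spacing errors $O(R^2)$, which is optimal.

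## I. Introduction

Coordination of high-order agents by relative feedback becomes fragile as the network grows. Conventional linear protocols with fixed gains can lose stability in large sparse networks [5]. Serial consensus avoids this by making the closed loop a product of first-order consensus systems [2]. With distinct gains in the factors, its transients are bounded in the $\infty$-norm by a constant times the initial error, and the constant does not depend on the network [3], [4].

Hansson and Tegling [1] extended the design to nonlinear and time-varying factors, including saturations, and proved asymptotic consensus. They left open whether nonlinear designs can also have performance guarantees that are uniform in network size. For saturations there is a further difficulty. Their controller differentiates the inner factors, so its input is unbounded even when every factor saturates. Clipping a linear law does not resolve this, since no saturated linear feedback globally stabilizes three or more integrators [6].

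Global stabilization of a single integrator chain with bounded input is classical [7]. For networks, global consensus with bounded inputs is known for single integrators [8], for double integrators in several settings [9]–[11], and for general linear agents through multi-hop relaying [12]. The closest result is that of Liu, Saberi, Stoorvogel and Nojavanzadeh [13]. Their dynamic, gain-scheduled protocol exchanges controller states and tracks a reference on any directed graph in which the reference reaches all agents, without knowledge of that graph. These works establish convergence. To our knowledge, none bounds the transient independently of the number of agents. Such a bound is delicate because a follower may have to catch up with a neighbor that has the same input limit and is already using it.

In this work we show that size-independent transients are possible under hard input limits, for every order and all initial conditions. No controller states are needed, and the $n$-hop information of [1] suffices. We also show how the peak must grow with the initial error. The upper and lower bounds match up to logarithms for the fully relative errors, and up to constants for the spacing errors of vehicle formations.

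The construction draws on three known ideas: gain scheduling over nested invariant sets [14], [15], invariant regions for systems in conservation form [16], and backstepping with bounded controls [17]. The new ingredient is a family of serial consensus laws with a dead zone. For this family, both the admissible states and the signals that an agent imposes on its followers form nested sets, while the input stays bounded.

*Paper outline.* Section II states the problem. Section III presents the results and the construction. Section IV specializes to vehicle formations, and Section V concludes. Full proofs of the lemmas and of the lower bounds are in the Appendix.

### A. Mathematical preliminaries

*Graph theory.* We write Laplacians as $L=I-P$, with $P\in\mathbb R^{N\times N}$ row-stochastic. These are exactly the Laplacians with weighted in-degrees at most one. Any graph can be brought to this form if each agent rescales its own weights. We have $\|L\|\le2$ and $\|e^{-Lt}\|\le1$ for $t\ge0$. If the graph contains a directed spanning tree, then $\ker L=\operatorname{span}(\mathbf 1)$, $L$ is invertible on its range, and $Le^{-Lt}\to0$ exponentially.

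*Norms and other notation.* All norms $\|\cdot\|$ are $\infty$-norms. The function $\operatorname{sat}_b$ clips to $[-b,b]$, and $D^+$ is the upper right Dini derivative. For $w_1,\dots,w_d\in\mathbb R^N$, the vector $w^i\in\mathbb R^d$ collects the entries of agent $i$. The letter $C$ denotes constants that depend only on the order and the input bound.

For a polynomial $q(s)=\sum_{j=0}^dq_js^j$ we write
$$q[w,u]=q_0w_1+\dots+q_{d-1}w_d+q_du,$$
and we omit $u$ when $q_d=0$.

We use Nagumo's theorem [18] in the following form. A convex polyhedron is forward invariant for a locally Lipschitz vector field if, at each of its points, every active constraint has nonpositive derivative.

## II. Problem Setup

Consider $N$ agents with dynamics
$$x^{(n)}=u,\qquad n\ge2. \tag{1}$$
They achieve *$n$th-order consensus* if $x_i^{(k)}-x_j^{(k)}\to0$ for all $i,j$ and $0\le k<n$. We measure transients by
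$$y_k=L^{n-k}x^{(k-1)},\qquad e_k=Ly_k,\qquad k=1,\dots,n. \tag{2}$$
The vector $y$ is the performance output of the linear theory [3], [4], and $e$ is its fully relative counterpart. For $n=2$ we have $y=(Lx,\dot x)$ and $e=(L^2x,L\dot x)$. If the graph contains a spanning tree, then $e\to0$ implies $n$th-order consensus.

**Example 1 (Serial consensus).** Let $p_1,\dots,p_n>0$ be distinct, and set $Q(s)=\prod_m(s+p_m)$ and $Q_k(s)=Q(s)/(s+p_k)$. The law $u=-Q[e,0]$ gives
$$\prod_{m=1}^n\Big(\frac{d}{dt}+p_mL\Big)x=0.$$
The variables $z_k=Q_k[y]$ satisfy $\dot z_k=-p_kLz_k$, and the $Q_k$ form a basis of the polynomials of degree less than $n$. Hence, as in [4],
$$\|y(t)\|\le C_p\|y(0)\|,\qquad\|e(t)\|\le C_p\|e(0)\|, \tag{3}$$
with $C_p$ depending only on the gains. Moreover, $e\to0$ if there is a spanning tree.

**Example 2 (Saturated composition).** The saturated second-order law of [1] is
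$$u=-\operatorname{sat}_1\big(L(\dot x+\operatorname{sat}_1(Lx))\big)-\tfrac{d}{dt}\operatorname{sat}_1(Lx).$$
Whenever $|(Lx)_i|<1$, the last term contributes $-(L\dot x)_i$ to $u_i$. This input is therefore unbounded.

### A. Assumptions

**Assumption 1 (Network).** The Laplacian $L=I-P$ is fixed in time. The matrix $P$ and its size $N$ are otherwise arbitrary.

**Assumption 2 (Admissible feedback).** A bound $U>0$ is given. All agents use the same static, time-invariant rule, which depends only on $n$ and $U$. The rule uses relative measurements within $n$ hops, together with the edge weights there, and satisfies $|u_i|\le U$.

Under relative feedback, every bound on $y$ also holds with $y_n$ replaced by $x^{(n-1)}-c\mathbf 1$, for any constant $c$.

## III. Main Results

In the first result, each agent uses only its own entries of $e$, as it does in serial consensus.

**Theorem 1.** *For every $n\ge2$ and $U>0$ there are a locally Lipschitz function $F:\mathbb R^n\to[-U,U]$ and a constant $C$ such that, on every network satisfying Assumption 1, the law $u_i=F(e^i)$ has the following properties.*

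1. *Near $e=0$ it is a serial consensus law.*
2. *If $\|e(0)\|\le R$, then*
$$\sup_{t\ge0}\|e(t)\|\le\begin{cases}CR,&R\le2,\\ CR^n(\log R)^{2n(n-1)},&R\ge2.\end{cases}$$
3. *If the graph contains a directed spanning tree, every solution achieves $n$th-order consensus.*

A bound on $e$ does not give a size-independent bound on $y$. That requires one more compositional stage.

**Theorem 2.** *For every $n\ge2$ and $U>0$ there are a possibly discontinuous law satisfying Assumption 2 and a constant $C$ such that, on every network satisfying Assumption 1, each initial state has a unique global Carathéodory solution, and the following hold.*

1. *Near $y=0$ the law is a serial consensus law.*
2. *If $\|y(0)\|\le R$, then $\sup_{t\ge0}\|x^{(n-1)}(t)\|\le CR$ and*
$$\sup_{t\ge0}\|y(t)\|\le\begin{cases}CR,&R\le2,\\ CR^{2n-2}(\log R)^{2(n-1)(n-2)},&R\ge2.\end{cases}$$
3. *If the graph contains a directed spanning tree, every solution achieves $n$th-order consensus.*

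The third result limits how far these bounds can be improved.

**Theorem 3.** *Let $n\ge2$.*

1. *For every $R>0$ there is an initial state of a two-agent string with $\|e(0)\|=\|y(0)\|=R$ such that, under any inputs with $|u_i|\le U$, both $\sup_t\|e(t)\|$ and $\sup_t\|y(t)\|$ are at least*
$$\frac{n-1}{n!\,(2U)^{n-1}}\,R^n.$$
2. *Let $F$ be bounded and locally Lipschitz, and let $u_i=F(e^i)$. Let $\Gamma(R)$ be the supremum of $\|e(t)\|$ over all $t\ge0$, all directed paths with unit weights, and all initial states with $\|e(0)\|\le R$. Then $\Gamma(R)/R^n\to\infty$ as $R\to\infty$.*

Thus the exponent in Theorem 1 is optimal among all controllers, including centralized ones. Some unbounded extra factor is also necessary for laws of that form. Theorem 2 is order-optimal for $n=2$.

It suffices to prove Theorems 1 and 2 for one value of $U$. Replacing a law $u(\cdot)$ by $\lambda u(\cdot/\lambda)$ multiplies all solutions and inputs by $\lambda$.

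### A. A nested family of serial laws

Fix $d\ge1$. We define gains $p_1<\dots<p_d$ and numbers $h$ and $\theta$ as continuous functions of a *level* $\tau\ge0$. The level is a design parameter and is unrelated to time.

For $\nu=1,2,\dots$, *cycle* $\nu$ is the interval $[4\nu-4,4\nu)$. It starts with $\theta=1$ and
$$p_k=\bar p_k(\nu):=4^{-\nu}(2\nu^2)^{k-d}.$$
It has four phases of unit length. In each phase the listed quantities change log-linearly, and the other gains and $\theta$ stay fixed.

1. Neither the gains nor $\theta$ change.
2. $\theta$ goes from $1$ to $4$.
3. For each $k<d$, $p_k$ goes from $\bar p_k(\nu)$ to $\bar p_k(\nu+1)$.
4. $p_d$ goes from $\bar p_d(\nu)$ to $\bar p_d(\nu+1)$, and $\theta$ goes from $4$ to $1$.

Let $h(0)=1$ and $h'/h=4d^2/\nu^2$ throughout cycle $\nu$, where primes denote right derivatives in $\tau$. Since $\sum\nu^{-2}<\infty$, the function $h$ increases to a finite limit $\bar h$. Put $b=(\theta-1)h$ and $\alpha_k=-p_k'/p_k$. Checking the endpoints of the phases shows that, in cycle $\nu$,
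$$\frac{p_k}{p_{k+1}}\le\frac1{2\nu^2},\qquad0\le\alpha_k\le d\log4,\qquad4^\nu\le\frac1{p_d}\le\frac1{p_1}\le C4^\nu\nu^{2(d-1)}. \tag{4}$$

Form $Q$ and $Q_k$ from these $d$ gains as in Example 1. For $(w,u)\in\mathbb R^d\times\mathbb R$, define
$$S_k=p_kQ_k[w],\qquad\phi_k=-(sQ_k)[w,u]=S_k-Q[w,u]. \tag{5}$$
We call $\phi_k$ the *flux*, because of (8) below. Define
$$g(\tau,w)=\max_{k,l}\Big\{\frac{|S_k|}{h+b},\ \frac{S_k-S_l}{2h}\Big\},\qquad G(\tau,w,u)=\max_k\frac{|\phi_k|}{h}.$$
The function $g$ is a norm in $w$, and $G$ is a seminorm in $(w,u)$. Let $\Omega_\tau=\{g\le1\}$ and $K_\tau=\{G\le1\}$.

The feedback at level $\tau$ is serial consensus with a correction that creates a dead zone:
$$F_\tau(w)=-Q[w,0]+\sigma,\qquad\sigma=\operatorname{sat}_b\Big(\frac{\max_kS_k+\min_kS_k}{2}\Big). \tag{6}$$
For $u=F_\tau(w)$ we get $\phi_k=S_k-\sigma$. In phase 1 of every cycle, $b=0$ and the law is linear.

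**Lemma 4.** *Let $w\in\Omega_\tau$ and $u=F_\tau(w)$.*

*(a) We have $(w,u)\in K_\tau$. Moreover, $\phi_k=h$ if and only if $S_k=h+b$ or $S_k-S_l=2h$ for some $l$. The same holds with the signs of all $S_k$ and $\phi_k$ reversed.*

*(b) We have $|u|\le\bar F:=d2^{d-1}\bar h$ and $|w_j|\le Y_j(\tau):=d2^{d+1}h\,p_1^{-(d-j+1)}$.*

*(c) For every $\tilde w\in\mathbb R^d$, we have $g(\tau,\tilde w)\le2^d\sum_jp_d^{\,d-j+1}|\tilde w_j|$.*

The next lemma is the key to the construction.

**Lemma 5.** *For fixed $(w,u)$ and $\tau$ in cycle $\nu$,*
$$D^+_\tau g\le-g/\nu^2,\qquad D_\tau^+G\le-G/\nu^2.$$
*In particular, both $\Omega_\tau$ and $K_\tau$ increase with $\tau$. The function $\ell(w)=\min\{\tau\ge0:w\in\Omega_\tau\}$ is finite and locally Lipschitz.*

*Proof sketch.* (Full proof in Appendix B.) Separation of the gains makes the possible increase of $\phi_k$ of order $\nu^{-2}$, which the bounded growth of $h$ absorbs. The dead zone compensates for the rotation of the faces of $\Omega_\tau$ in phase 3. ∎

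### B. The scheduled network

Let $w=(w_1,\dots,w_d)$ with $w_j\in\mathbb R^N$, and let $\ell^*(w)=\max_i\ell(w^i)$. A *schedule* is a locally Lipschitz map $w\mapsto(\tau_1,\dots,\tau_N)$ with
$$\ell(w^i)\le\tau_i\le\ell^*(w).$$
Given a schedule, set $f_i=F_{\tau_i}(w^i)$, so that $|f_i|\le\bar F$. Consider
$$\dot w_j=Lw_{j+1}\quad(j<d),\qquad\dot w_d=L(f+\xi),\qquad\dot\xi=-L\xi. \tag{7}$$
Fix any level, and evaluate (5) at that level and at $(w^i,f_i)$ for every agent. Since $Q_k$ is monic,
$$\dot S_k=-p_kL(\phi_k-\xi). \tag{8}$$

**Lemma 6.** *For every schedule, the solutions of (7) satisfy the following.*

*(a) If $\xi=0$, then $\ell^*$ is nonincreasing.*

*(b) If $\ell^*\le4\nu-4$ and $\|\xi\|\le4^\nu/\nu^2$ initially, then $\ell^*\le4\nu-3$ at all later times.*

*(c) If the graph contains a spanning tree, the solution is bounded, and every $w_j$ lies in the range of $L$, then $\ell^*\to0$.*

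*Proof sketch.* (Full proof in Appendix C.) An agent at the highest level produces an extreme flux. Since the sets $K_\tau$ are nested, no neighbor can exceed that flux, whatever gains it uses. This gives (a), and the equality case gives (c). For (b), the law is linear in phase 1, where $\xi$ can be absorbed by a change of variables. ∎

**Proof of Theorem 1.** Take $d=n$, $F(w)=F_{\ell(w)}(w)$ and $U=\bar F$. The function $F$ is bounded and locally Lipschitz, so solutions are unique and global. The errors $w=e$ obey (7) with $\xi=0$ and $\tau_i=\ell(e^i)$.

On $\Omega_1$, which is a neighborhood of the origin, $F$ is the serial law with gains $\bar p_k(1)$. This proves item 1.

Let $R\ge2$, and let $\nu$ be the least integer with $4^\nu\ge n2^nR$. Lemma 4(c) gives $\ell^*(e(0))\le4\nu-4$. By Lemma 6(a), Lemma 4(b) and (4),
$$\|e(t)\|\le Y_1(4\nu-4)\le C\big(4^\nu\nu^{2(n-1)}\big)^n\le CR^n(\log R)^{2n(n-1)}.$$
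For $R$ below a constant, (3) shows that the solution stays where the law is linear and that $\|e(t)\|\le CR$. The remaining $R\le2$ are covered by the bound for $R=2$. This proves item 2.

By Lemma 6(c), eventually $\ell^*\le1$. From then on the closed loop is that of Example 1, which proves item 3. ∎

### C. Adding an outer stage

Now take $d=n-1$, $w=(y_1,\dots,y_d)$ and $v=x^{(n-1)}$. Then $\dot w_j=Lw_{j+1}$ for $j<d$, and $\dot w_d=Lv$. We use $f$ as a reference for $v$.

This reference must vary slowly even when a neighbor has much larger errors than the agent itself. We therefore choose
$$\tau_i=\min\big\{\tau\ge0:\ w^i\in\Omega_\tau,\ \ |(L^mw_j)_i|\le2^mY_j(\tau)\ \text{ for }1\le m<j\le d\big\}. \tag{9}$$
Let $Df_i$ be the upper right directional derivative of $f_i$ in the direction $(Lw_2,\dots,Lw_d,Lv)$. It is a function of the state. Along solutions, $Df_i=\dot f_i$ almost everywhere. Put
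$$V_i=\max_{1\le m\le d}|(L^mv)_i|.$$

**Lemma 7.** *The map (9) is a schedule, and $|Df_i|\le C_1(1+V_i)$, where $C_1$ depends only on $d$.*

Define two continuous cutoff functions on $[0,\infty)$, both linear on the intervals not listed:

- $\chi=1$ on $[0,4]$ and $\chi=0$ on $[5,\infty)$.
- $\beta=1$ on $[0,3]\cup[6,\infty)$ and $\beta=1/2$ on $[4,5]$.

Let $C_2=1+C_1(1+5\cdot2^{d+3})$ and $a=16C_2\bar F$. Set
$$B_i=\max\{|(Lv)_i|,\,2^{-d-3}V_i\},\qquad\chi_i=\chi(B_i/a),\qquad\beta_i=\beta(B_i/a).$$
The control law is
$$\xi_i=v_i-\chi_if_i,\qquad u_i=-\beta_i\operatorname{sat}_a\big((L\xi)_i\big)+\chi_i\,Df_i. \tag{10}$$

**Lemma 8.** *The law (10) satisfies $|u_i|\le C_2a$ and has unique global Carathéodory solutions. Every solution satisfies $\|\xi(t)\|\le4\|\xi(0)\|$. There is a time $T\le24\|\xi(0)\|/a$ such that*
$$v=f+\xi,\qquad\dot\xi=-L\xi\qquad\text{for }t\ge T.$$

*Proof sketch.* (Full proof in Appendix E.) The speed $|\dot\xi_i|$ never exceeds $a$. On suitable ranges of $|(L\xi)_i|$, agent $i$ uses exactly this speed, so no neighbor can increase its error. Each agent therefore enters the linear range in bounded time and stays there. ∎

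**Proof of Theorem 2.** Use (10), with $U=C_2a$. Locality is verified in Section III-D.

If $\|y\|$ is below a constant, then $\tau_i=0$, $\chi_i=\beta_i=1$, and the saturation is inactive. The closed loop is then
$$\Big(\frac d{dt}+L\Big)\prod_{k=1}^{d}\Big(\frac d{dt}+\bar p_k(1)L\Big)x=0, \tag{11}$$
whose gains are distinct. This proves item 1. As in Theorem 1, it also reduces item 2 to the case $R\ge2$.

For such $R$, Lemma 8 gives $T\le CR$ and $\|\xi(t)\|+\|v(t)\|\le CR$ for all $t$. Successive integration on $[0,T]$ gives
$$\|w_j(t)\|\le CR^{d-j+2}\le CR^{2(d-j+1)}.$$
Choose the least $\nu$ with $4^\nu\ge C'R^2$, where $C'$ is a sufficiently large constant. Lemma 4(c) gives $\ell^*(w(T))\le4\nu-4$. We also have $\|\xi(T)\|\le4^\nu/\nu^2$, since $R\le2^\nu/\sqrt{C'}$ and $\nu^2\le2^{\nu+1}$.

After time $T$ the system is (7), so Lemma 6(b) yields
$$\|w(t)\|\le Y_1(4\nu-3)\le C\big(4^\nu\nu^{2(d-1)}\big)^d\le CR^{2d}(\log R)^{2d(d-1)}.$$
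This proves item 2.

By Lemma 6(c), eventually all $\tau_i\le1$. From then on (11) holds, which proves item 3. ∎

### D. Implementation

In Theorem 1, agent $i$ computes the same $n$ signals as in serial consensus. It then finds $\ell(e^i)$ by solving one monotone scalar inequality.

In Theorem 2, the quantities $f_i$, $Df_i$ and $B_i$ depend only on signals $(L^mx^{(k)})_i$ with $1\le m\le n-1$. The signal
$$(L\xi)_i=(Lv)_i-\sum_jL_{ij}\chi_jf_j$$
needs one further hop. Both laws therefore satisfy Assumption 2.

The law (10) can be discontinuous because $f$ has kinks. The same occurs in Example 2.

## IV. Application to Vehicle Formations

Let $n=2$, and let $x$ denote positions relative to the desired formation. The law of Theorem 1, before rescaling, is
$$u_i=-(p_1+p_2)(L\dot x)_i-p_1p_2(L^2x)_i+\operatorname{sat}_b\Big(p_1p_2(L^2x)_i+\frac{p_1+p_2}{2}(L\dot x)_i\Big).$$
Each vehicle evaluates $p_1$, $p_2$ and $b$ at its own level. For the spacing errors $Lx$ themselves, Theorems 2 and 3 give the following.

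**Proposition 9.** *For every acceleration limit $U>0$ there is a static two-hop relative feedback with the following property on every network satisfying Assumption 1. If $\|Lx(0)\|\le R$ and $\|\dot x(0)-c\mathbf1\|\le R$ for some $c$, then for all $t\ge0$,*
$$\|Lx(t)\|\le C(R+R^2),\qquad\|\dot x(t)-c\mathbf1\|\le CR.$$
*The formation is reached if the graph contains a spanning tree. No controller with this acceleration limit can guarantee spacing errors below $R^2/(4U)$.*

A string of any length thus has a worst-case spacing error of the same order as a single pair of vehicles.

## V. Conclusions

The size-independent performance of serial consensus can be kept under hard input limits, using static feedback and the same $n$-hop information. The cost is a peak that grows at least as the $n$th power of the initial error. Our first law attains this order up to logarithms for the fully relative errors.

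For the output $y$ and $n\ge3$, a gap remains between the exponents $n$ and $2n-2$. The constants are conservative, and we make no claim about convergence rates or the practical size of the linear region. Time-varying graphs and delays, both treated in [1], are not covered. Neither are persistent disturbances, for which impossibility results are known in related settings [19].

## Appendix

### A. Proof of Lemma 4

(a) Let $M=\max_kS_k$, $m=\min_kS_k$ and $c=(M+m)/2$. Since $w\in\Omega_\tau$, we have $|S_k-c|\le h$. If $|c|\le b$, then $\sigma=c$ and $|\phi_k|\le h$. If $c>b$, then $\sigma=b$ and
$$-h\le S_k-c<S_k-b\le h.$$
The case $c<-b$ is symmetric. Hence $(w,u)\in K_\tau$.

If $S_k=h+b$, then $\phi_k=h+b-\sigma\ge h$, so $\phi_k=h$. If $S_k-S_l=2h$, then $\phi_k-\phi_l=2h$, so $\phi_k=h$ and $\phi_l=-h$.

Conversely, suppose $\phi_k=h$. If $\sigma=b$, then $S_k=h+b$. Otherwise $\sigma\ge c$, and
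$$h=S_k-\sigma\le M-c\le h.$$
This forces $S_k=M$ and $M-m=2h$.

(b) Lagrange interpolation gives
$$s^{j-1}=\sum_k\frac{(-p_k)^{j-1}}{Q_k(-p_k)}\,Q_k(s),\qquad1\le j\le d.$$
By (4), $|Q_k(-p_k)|\ge(p_k/2)^{d-1}$. Therefore
$$|w_j|\le2^{d-1}\sum_kp_k^{\,j-d-1}|S_k|\le Y_j,$$
because $|S_k|\le4h$. Multiplying the identity for $j=d$ by $s$ gives $|u|\le2^{d-1}\sum_k|\phi_k|\le\bar F$.

(c) The coefficient of $\tilde w_j$ in $S_k$ is a sum of at most $2^d$ products of $d-j+1$ gains. Also $g\le\max_k|S_k|$, since $h\ge1$. ∎

### B. Proof of Lemma 5

For $m\ne k$ we have
$$\frac{\partial Q_k}{\partial p_m}=\frac{Q_k-Q_m}{p_m-p_k}.$$
With $A=\sum_m\alpha_m$ and $(w,u)$ fixed, it follows that
$$\phi_k'=-\sum_{m\ne k}\alpha_mp_m\frac{\phi_k-\phi_m}{p_m-p_k},\qquad S_k'=-AS_k-\sum_{m\ne k}\alpha_mp_k\frac{S_k-S_m}{p_m-p_k}. \tag{12}$$
By homogeneity and symmetry, it suffices to consider points with $G=1$ or $g=1$. There we show that each active ratio has derivative at most $-\nu^{-2}$. There are three cases.

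*Case 1: $G=1$ and $\phi_k=h$.* Here $0\le\phi_k-\phi_m\le2h$, so the terms with $m>k$ in (12) are nonpositive. For $m<k$, (4) gives $p_m/(p_k-p_m)\le\nu^{-2}$. Hence
$$\phi_k'\le2hd^2(\log4)\,\nu^{-2}\le3hd^2\nu^{-2}.$$
Since $h'/h=4d^2\nu^{-2}$, we get $(\phi_k/h)'\le-\nu^{-2}$.

*Case 2: $g=1$ and $S_k-S_l=2h$.* Freeze $u$ at the value $F_\tau(w)$. By Lemma 4(a), $G=1$, $\phi_k=h$ and $\phi_l=-h$. By (5), $S_k-S_l=\phi_k-\phi_l$ at every level. Case 1 and its mirror image give $\big((S_k-S_l)/(2h)\big)'\le-\nu^{-2}$.

*Case 3: $g=1$ and $S_k=h+b=\theta h$.* Here $0\le S_k-S_m\le2h$, and $p_k/(p_k-p_m)\le2$ for $m<k$. By (12),
$$\Big(\frac{S_k}{\theta h}\Big)'\le\Big[-A+\frac4\theta\sum_{m<d}\alpha_m-\frac{\theta'}\theta\Big]-\frac{h'}h.$$
The bracket is nonpositive in every phase:

- In phases 1 and 2, all $\alpha_m=0$ and $\theta'\ge0$.
- In phase 3, $\theta=4$ and $\alpha_d=0$.
- In phase 4, $\alpha_m=0$ for $m<d$, and $A=\log4=-\theta'/\theta$.

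This proves both differential inequalities.

By Lemma 4(c), $\ell$ is finite and locally bounded. Suppose $\ell(w)=\tau<\tilde\tau=\ell(\tilde w)$, with $\tilde\tau$ in cycle $\tilde\nu$. Then $g(\tilde\tau,\tilde w)=1$, so $g(\tau,\tilde w)\ge1+(\tilde\tau-\tau)/\tilde\nu^2$. Since $g(\tau,w)\le1$,
$$\tilde\tau-\tau\le\tilde\nu^2\,g(\tau,\tilde w-w). \tag{13}$$
Thus $\ell$ is locally Lipschitz. ∎

### C. Proof of Lemma 6

(a) Fix $\tau\ge0$ and evaluate all $S_k$ and $\phi_k$ at level $\tau$. Consider a state in the polytope $\Omega_\tau^N$. Every agent $j$ has $\tau_j\le\tau$ and $w^j\in\Omega_{\tau_j}$. Lemmas 4(a) and 5 give
$$(w^j,f_j)\in K_{\tau_j}\subset K_\tau,\qquad\text{that is,}\qquad|\phi_k^j|\le h.$$

Suppose a constraint is active at agent $i$. Then $g(\tau,w^i)=1$. Since $g$ decreases strictly in the level, $\ell(w^i)=\tau$, and hence $\tau_i=\tau$. We can therefore apply Lemma 4(a) to agent $i$ and use (8). If $S_k^i=h+b$, then
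$$\dot S_k^i=-p_k\sum_jP_{ij}(h-\phi_k^j)\le0. \tag{14}$$
If $S_k^i-S_l^i=2h$, then
$$\dot S_k^i-\dot S_l^i=-p_k\sum_jP_{ij}(h-\phi_k^j)-p_l\sum_jP_{ij}(h+\phi_l^j)\le0. \tag{15}$$
The case $S_k^i=-(h+b)$ is symmetric. By Nagumo's theorem, every $\Omega_\tau^N$ is forward invariant.

(b) Let $\tau_-=4\nu-4$, $\tau_+=4\nu-3$ and $h_\pm=h(\tau_\pm)$. Then $h_+-h_-\ge4/\nu^2$. On $[\tau_-,\tau_+]$ the gains are constant and $b=0$, so $\Omega_\tau=\{\max_k|S_k|\le h(\tau)\}$. Use these gains, and put
$$c_k=\frac{p_k}{1-p_k},\qquad Z_k=S_k+c_k\xi,\qquad H=\frac{h_-+h_+}2.$$
Since $c_k/p_k-1=c_k$, equation (8) gives
$$\dot Z_k=-p_kL(\phi_k+c_k\xi).$$

Consider the polytope defined by $\|Z_k\|\le H$ for all $k$ and $\|\xi\|\le4^\nu/\nu^2$. On it,
$$c_k\|\xi\|\le\frac4{3\nu^2}<\frac{h_+-h_-}2.$$
The polytope therefore contains the initial state, and $\ell^*\le\tau_+$ throughout it. Each agent $j$ falls into one of two cases:

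- If $\tau_j\ge\tau_-$, then $\phi_k^j=S_k^j$, so $\phi_k^j+c_k\xi_j=Z_k^j$.
- If $\tau_j<\tau_-$, then $(w^j,f_j)\in K_{\tau_-}$, so $|\phi_k^j|\le h_-$.

In both cases $|\phi_k^j+c_k\xi_j|\le H$.

If $Z_k^i=H$, then $S_k^i>h_-$, so agent $i$ is in the first case. Hence $\dot Z_k^i\le0$. The case $Z_k^i=-H$ is symmetric, and the constraints on $\xi$ are preserved by $\dot\xi=-L\xi$. The polytope is therefore forward invariant.

(c) The pair $(w,L\xi)$ obeys an autonomous, locally Lipschitz equation, and $L\xi\to0$ exponentially. The function $\ell^*$ is locally Lipschitz and, by (a), does not increase along the unforced flow. Along the given bounded solution, $D^+\ell^*$ is therefore at most a constant times $\|L\xi\|$, which is integrable. Thus $\ell^*$ converges to some $\tau$.

The $\omega$-limit set contains a solution of the unforced system, defined for all real $t$, on which $\ell^*\equiv\tau$. Its components $w_j$ lie in the range of $L$. Suppose $\tau>0$, and consider this solution at time $0$, with all quantities evaluated at level $\tau$.

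Some constraint is active. By Lemma 4(a), some agent has $\phi_k^i=\pm h$ for some $k$. The two signs are treated alike, so assume that
$$\mathcal I=\{i:\phi_k^i=h\}$$
is nonempty.

Let $i\in\mathcal I$. If $\tau_i<\tau$, Lemma 5 would give $G(\tau,w^i,f_i)<1$, so $\tau_i=\tau$. By Lemma 4(a), either $S_k^i=h+b$ or $S_k^i-S_l^i=2h$ for some $l$. This active quantity has a maximum over time at $t=0$, so its derivative vanishes. Equation (14) or (15) then shows that $j\in\mathcal I$ whenever $P_{ij}>0$.

It follows that $P$ restricted to $\mathcal I$ is stochastic. There is thus a probability vector $\mu$, supported in $\mathcal I$, with $\mu^\top L=0$. Since every $w_j$ lies in the range of $L$, we have $\mu^\top S_l=0$ for all $l$.

On $\mathcal I$ we have $S_k-S_l=\phi_k-\phi_l\ge0$. This difference has zero $\mu$-mean, so it vanishes on the support of $\mu$. The alternative $S_k^i-S_l^i=2h$ is then impossible there, and so $S_k^i=h+b$ on the support of $\mu$. This contradicts $\mu^\top S_k=0$. Hence $\tau=0$. ∎

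### D. Proof of Lemma 7

Clearly $\tau_i\ge\ell(w^i)$. At the level $\ell^*$, Lemma 4(b) and $\|L^m\|\le2^m$ show that all constraints in (9) hold. Hence $\tau_i\le\ell^*$.

Define the seminorm
$$\hat g_i(\tau,w)=\max\Big\{g(\tau,w^i),\ \max_{1\le m<j\le d}\frac{|(L^mw_j)_i|}{2^mY_j(\tau)}\Big\}.$$
Since $Y_j'/Y_j\ge\nu^{-2}$, it satisfies the same differential inequality as $g$. Therefore (13) holds for $\tau_i$, with $\hat g_i$ in place of $g$. In particular, (9) is a schedule.

Let $\tau_i$ lie in cycle $\nu$, and put $\rho=4^\nu$. Below, $c$ denotes exponents that depend only on $d$. By (4),
$$\rho^{d-j+1}\le Y_j\le C\nu^c\rho^{d-j+1}.$$
For $0\le m<j$, the quantity $(L^m\dot w_j)_i$ equals $(L^{m+1}w_{j+1})_i$ if $j<d$, and $(L^{m+1}v)_i$ if $j=d$. The first is bounded by (9) and the second by $V_i$. In both cases,
$$|(L^m\dot w_j)_i|\le C\nu^c\rho^{d-j}(1+V_i). \tag{16}$$
With Lemma 4(c), this gives $\hat g_i(\tau_i,\dot w)\le C\nu^c\rho^{-1}(1+V_i)$. By (13), the rate of change of $\tau_i$ in the direction $\dot w$ obeys a bound of the same form.

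Each of $S_k$ and $Q[w^i,0]$ is a sum of at most $2^d$ terms. Each term is some $w_j^i$ times a product of $d-j+1$ gains. This has two consequences:

- At a fixed level, (16) shows that each term changes at a rate of at most $C\nu^c\rho^{-1}(1+V_i)$.
- At fixed $w^i\in\Omega_{\tau_i}$, each term has a $\tau$-derivative of size at most $C\nu^c$, by (4) and Lemma 4(b).

Finally, $b'$ is bounded, and $\operatorname{sat}_b(z)$ is 1-Lipschitz in each of $b$ and $z$. Combining these estimates in (6),
$$|Df_i|\le C\nu^c4^{-\nu}(1+V_i)\le C_1(1+V_i).\qquad∎$$

### E. Proof of Lemma 8

*Input bound.* If $\chi_i\ne0$, then $V_i\le5\cdot2^{d+3}a$. Lemma 7 and $a\ge1$ give $|u_i|\le C_2a$.

*Existence and uniqueness.* Write $X=(x,\dots,x^{(n-2)})$. The closed loop has the form
$$\dot v_i=\psi_i(X,v)+\chi_i(v)\,\tfrac d{dt}f_i(X),$$
with $\psi$, $\chi$ and $f$ locally Lipschitz.

Replace $f$ in the last term by its mollifications. The resulting equations have solutions on a common short interval, and these are uniformly Lipschitz. A subsequence converges uniformly. Along it, the mollified $f(X(t))$ converge uniformly with bounded derivatives, so these derivatives converge weak-$*$. The limit therefore solves the integrated equation. It extends to all times because $u$ is bounded.

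For uniqueness, take two solutions with the same initial state on a compact interval, and mark the second by tildes. Integration by parts gives
$$v_i-\tilde v_i=\int_0^t\Big[\psi_i-\tilde\psi_i+(\chi_i-\tilde\chi_i)\dot f_i-\dot{\tilde\chi}_i(f_i-\tilde f_i)\Big]ds+\tilde\chi_i(f_i-\tilde f_i).$$
The derivatives in the integrand are bounded. The last term is at most a constant times $\|X-\tilde X\|$, and
$$\|X-\tilde X\|(t)\le\int_0^t\big(\|X-\tilde X\|+\|v-\tilde v\|\big)ds.$$
Grönwall's inequality shows that the two solutions agree.

*Entry into the linear range.* Let $r=L\xi$. Almost everywhere,
$$\dot\xi_i=-\beta_i\operatorname{sat}_a(r_i)-\dot\chi_if_i.$$
Since $|\dot B_i|\le2\|u\|\le2C_2a$, we have $|\dot\chi_if_i|\le2C_2\bar F=a/8$. This term vanishes unless $B_i\in[4a,5a]$, and there $\beta_i=1/2$. Also $\|r-Lv\|\le2\bar F\le a/8$. Four facts follow.

(i) $|\dot\xi_i|\le a$.

(ii) If $|r_i|\ge a$, then $\dot\xi_i\operatorname{sgn}r_i\le-3a/8$.

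(iii) $\max_i\xi_i$ increases, and $\min_i\xi_i$ decreases, at a rate of at most $a/8$. This is because $r_i\ge0$ at a maximum and $r_i\le0$ at a minimum.

(iv) If $|r_i|\ge a$ and $B_i\notin(3a,6a)$, then $\dot\xi_i=-a\operatorname{sgn}r_i$. By (i) and $\dot r_i=\dot\xi_i-\sum_jP_{ij}\dot\xi_j$, it follows that $\frac d{dt}|r_i|\le0$.

Suppose $|r_i|>a$ throughout $[t_0,t_0+s]$, with $s>0$. By (ii) and (iii),
$$3as/8\le2\|\xi(t_0)\|+as/8.$$
Hence every agent has $|r_i|\le a$ at some time in $[t_0,\ t_0+8\|\xi(t_0)\|/a]$.

If $|r_i|\ge7a$, then $B_i\ge6a$. By (iv), each agent's inequality $|r_i|\le7a$ persists once it holds. Thus $\|r\|\le7a$ for all $t\ge T_1:=8\|\xi(0)\|/a$. For these times $\|Lv\|\le8a$, so $2^{-d-3}V_i\le a/2$.

Consequently, for $t\ge T_1$, the inequality $|r_i|\le2a$ implies $B_i\le3a$. By (iv), each agent's inequality $|r_i|\le a$ now persists once it holds. Therefore $\|r\|\le a$ for all
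$$t\ge T:=T_1+8\|\xi(T_1)\|/a.$$
For these times $\chi_i=\beta_i=1$ and the saturation is inactive. This gives $v=f+\xi$ and $\dot\xi=-L\xi$.

By (iii), $\|\xi(T_1)\|\le2\|\xi(0)\|$. Hence $T\le24\|\xi(0)\|/a$, and $\|\xi\|\le4\|\xi(0)\|$ on $[0,T]$. After $T$, the norm of $\xi$ does not increase. ∎

### F. Proof of Theorem 3

Suppose a scalar function $z$ satisfies $z^{(n)}\ge-\varepsilon$ and $z^{(n-1)}(0)=R'>0$, and that all its lower derivatives vanish at $0$. Taylor's formula gives
$$z(R'/\varepsilon)\ge\frac{n-1}{n!\,\varepsilon^{n-1}}\,R'^{\,n}. \tag{17}$$

*Item 1.* Take
$$L=\begin{bmatrix}0&0\\-1&1\end{bmatrix},$$
so that $L^2=L$. Let $x_2^{(n-1)}(0)=R$, with all other initial values zero. Then $\|e(0)\|=\|y(0)\|=R$. The second entry of both $e_1$ and $y_1$ is $z=x_2-x_1$. Apply (17) with $R'=R$ and $\varepsilon=2U$.

*Item 2.* Fix $\varepsilon>0$, and choose $\bar w$ with $F(\bar w)\le\inf F+\varepsilon$. Let $R>\|\bar w\|$, and put $R'=R-\|\bar w\|$ and $t_1=R'/\varepsilon$.

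Consider the directed path with agents $0,\dots,N$ and leader $0$, so that $e^0\equiv0$. Initialize
$$e^i=\bar w\quad(1\le i<N),\qquad e^N=\bar w+(0,\dots,0,R').$$
These values come from an initial state of (1), because $L$ is invertible on the vectors with zero leader entry. They satisfy $\|e(0)\|\le R$. The dynamics are
$$\dot e^i=\Psi(e^i)-\Psi(e^{i-1}),\qquad\Psi(w)=(w_2,\dots,w_n,F(w)).$$

Since $F$ is bounded, all $e^i$ remain on $[0,t_1]$ in a ball that does not depend on $N$. Let $\Lambda$ be a Lipschitz constant of $\Psi$ on this ball, and let $\delta_i=\|e^i-\bar w\|$. For $1\le i<N$, Grönwall's inequality gives
$$\delta_i(t)\le\Lambda e^{\Lambda t_1}\int_0^t\delta_{i-1}(s)\,ds.$$
Hence, on $[0,t_1]$,
$$\delta_{N-1}\le\|\bar w\|\,\frac{(\Lambda e^{\Lambda t_1}t_1)^{N-1}}{(N-1)!}\longrightarrow0\qquad\text{as }N\to\infty.$$

The difference $\Delta=e^N-\bar w$ therefore satisfies, uniformly on $[0,t_1]$,
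$$\dot\Delta_j=\Delta_{j+1}+o(1)\quad(j<n),\qquad\dot\Delta_n=F(e^N)-F(\bar w)+o(1)\ge-\varepsilon+o(1).$$
Integrating as in (17) and letting $N\to\infty$,
$$\Gamma(R)\ge\frac{n-1}{n!\,\varepsilon^{n-1}}\,(R-\|\bar w\|)^n-\|\bar w\|.$$
Thus $\liminf_{R\to\infty}\Gamma(R)/R^n\ge(n-1)/(n!\,\varepsilon^{n-1})$ for every $\varepsilon>0$. ∎

## References

[1] J. Hansson and E. Tegling, "Compositional design for time-varying and nonlinear coordination," arXiv:2504.07226, 2025.

[2] J. Hansson and E. Tegling, "A closed-loop design for scalable high-order consensus," *IEEE Conf. Decision and Control*, 2023.

[3] J. Hansson and E. Tegling, "Closed-loop design for scalable performance of vehicular formations," *IEEE Trans. Control of Network Systems*, 2025.

[4] J. Hansson and E. Tegling, "Performance bounds for multi-vehicle networks with local integrators," *IEEE Control Systems Letters*, 2024.

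[5] E. Tegling, B. Bamieh, and H. Sandberg, "Scale fragilities in localized consensus dynamics," *Automatica*, 2023.

[6] H. J. Sussmann and Y. Yang, "On the stabilizability of multiple integrators by means of bounded feedback controls," *IEEE Conf. Decision and Control*, 1991.

[7] A. R. Teel, "Global stabilization and restricted tracking for multiple integrators with bounded controls," *Systems & Control Letters*, vol. 18, 1992.

[8] Y. Li, J. Xiang, and W. Wei, "Consensus problems for linear time-invariant multi-agent systems with saturation constraints," *IET Control Theory and Applications*, vol. 5, 2011.

[9] W. Ren, "On consensus algorithms for double-integrator dynamics," *IEEE Trans. Automatic Control*, vol. 53, 2008.

[10] Z. Meng, Z. Zhao, and Z. Lin, "On global leader-following consensus of identical linear dynamic systems subject to actuator saturation," *Systems & Control Letters*, vol. 62, 2013.

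[11] J. Fu, G. Wen, W. Yu, and Z. Ding, "Finite-time consensus for second-order multi-agent systems with input saturation," *IEEE Trans. Circuits and Systems II*, vol. 65, 2018.

[12] Z. Zhao and Z. Lin, "Global leader-following consensus of a group of general linear systems using bounded controls," *Automatica*, vol. 68, 2016.

[13] Z. Liu, A. Saberi, A. A. Stoorvogel, and D. Nojavanzadeh, "State synchronization for homogeneous networks of non-introspective agents in presence of input saturation: a scale-free protocol design," arXiv:1908.06535, 2019.

[14] G. F. Wredenhagen and P. R. Bélanger, "Piecewise-linear LQ control for systems with input constraints," *Automatica*, vol. 30, 1994.

[15] A. Megretski, "$L_2$ BIBO output feedback stabilization with saturated control," *IFAC World Congress*, 1996.

[16] K. N. Chueh, C. C. Conley, and J. A. Smoller, "Positively invariant regions for systems of nonlinear diffusion equations," *Indiana Univ. Math. J.*, vol. 26, 1977.

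[17] R. Freeman and L. Praly, "Integrator backstepping for bounded controls and control rates," *IEEE Trans. Automatic Control*, vol. 43, 1998.

[18] F. Blanchini, "Set invariance in control," *Automatica*, vol. 35, 1999.

[19] A. Farnam and A. Sarlette, "Towards a comprehensive impossibility result for string stability," arXiv:1804.04858, 2018.
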